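# Identification of Stochastic Frontier Models from Heteroskedasticity, without Symmetry or Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic frontier models split the deviation from the frontier into noise and inefficiency. In a cross section, this split is usually obtained from parametric distributions, or from noise that is symmetric and independent of inefficiency. We show that heteroskedasticity can replace these assumptions. We study the model $Y=m(X)-\sigma(X)U+\tau(X)V$, where the three functions are unknown and continuous on a connected support, and $(U,V)$ is independent of $X$. The joint law of $(U,V)$ is unknown. It has an exponential moment, $V$ is centered, and the closed convex hull of its support is the half-plane $u\ge0$. We prove that if $\sigma/\tau$ is not constant, the whole model is identified up to one number, the correlation of $U$ and $V$. In particular, for uncorrelated components the frontier and the joint law are point identified. Separability can identify the correlation as well. If $\sigma/\tau$ is constant and $(U,V)$ has a positive continuous density, the data give no upper bound on the frontier. For uncorrelated components and compact parameter classes, we construct a consistent estimator from nonparametric regressions, and we bound its error up to two constants by a power of the regression error.

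**Key Words:** Stochastic Frontier Analysis, Nonparametric Identification, Scaling Property, Dependent Errors, Tomography with Unknown Directions.

**JEL Classification:** C13, C14, D24

## 1 The Background and The Model

Since Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977), stochastic frontier analysis (SFA) has explained output by a frontier, a one-sided inefficiency and a two-sided noise. Only their combination is observed. A basic question is therefore how much of an estimated efficiency level comes from the data, and how much from the distributions chosen by the researcher.

Kumbhakar et al. (2007) and Simar, Van Keilegom and Zelenyuk (2014, henceforth SVKZ) leave the frontier and the two variance functions unspecified. SVKZ regress powers of the residuals on the covariates. They show that the third conditional moment gives the elasticities of mean inefficiency when inefficiency belongs to an unknown scale family and the noise is symmetric and independent of it. For the level of the frontier and for individual efficiencies, they return to a local normal and half-normal specification. We ask whether this last step is needed.

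Specifically, we observe i.i.d. copies of $(X,Y)$. Here $Y\in\mathbb R$ is the output, $X\in\mathbb R^d$ collects the inputs and the environmental variables, and

$$Y=m(X)-\sigma(X)U+\tau(X)V,\qquad (U,V)\text{ independent of }X. \tag{1.1}$$

A *structure* consists of $m,\sigma,\tau$ and the joint law of $(U,V)$, all unknown. We use the following assumptions.

- **(A1)** The support $\mathcal X$ of $X$ is connected. The functions $m,\sigma,\tau$ are continuous on $\mathcal X$, with $\sigma,\tau>0$.
- **(A2)** $E\,e^{\delta(|U|+|V|)}<\infty$ for some $\delta>0$, $EV=0$, and $\operatorname{Var}U=\operatorname{Var}V=1$.
- **(A3)** The closed convex hull of the support of $(U,V)$ is $[0,\infty)\times\mathbb R$.
- **(A4)** The ratio $\lambda=\sigma/\tau$ is not constant.

The unit variances are normalizations. Assumption (A3) says that $U$ starts at zero and is unbounded above, and that $V+cU$ is unbounded on both sides for every real $c$. It holds for any positive density on the open half-plane. Thus half-normal, exponential, gamma or truncated normal inefficiency may be combined with normal, Laplace, logistic or skew-normal noise through any copula with a positive density. The model contains the specification of Section 3 of SVKZ. Its substantive restriction is that $X$ changes the scales of the two errors but not their standardized joint law.

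Our main result is that, under (A1)–(A4), the only feature of the structure that can remain unidentified is $\rho=\operatorname{Corr}(U,V)$. If $\rho=0$, one cross section determines the frontier, both scale functions and the joint law of the errors. No parametric family, symmetry, independence of $U$ and $V$, or exclusion restriction is used.

Earlier nonparametric work on the level of the frontier assumes independent components and restricts the noise. Hall and Simar (2002) let it be small. Schwarz and Van Bellegem (2010) and Kneip, Simar and Van Keilegom (2015) take it to be normal with unknown variance. Delaigle and Hall (2016) and Florens, Simar and Van Keilegom (2020) take it to be symmetric and restrict the other component. Ben-Moshe and Genesove (2026) avoid symmetry by using panel data. Parmeter et al. (2024) find separability important for inference in the SVKZ framework. Dependence between the components has mostly been treated with parametric copulas, following Smith (2008). To our knowledge, no earlier result identifies the frontier from a cross section when the two marginal laws and the copula are all unknown.

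Heteroskedasticity is a familiar source of identification in systems of equations (Rigobon, 2003), but here there is only one outcome. If $m,\sigma,\tau$ were known, (1.1) would be a random coefficient model, for which see Gaillac and Gautier (2021). Since they are unknown, we face a problem of tomography with unknown directions. Goncharov (1988), Basu and Bresler (2000) and Lamberg and Ylinen (2007) solve that problem for generic compactly supported objects, and we borrow their use of the moments of the projections. Generic uniqueness does not suffice for SFA, because the classical normal and half-normal model is an exceptional case (see Section 5). We prove uniqueness within the class defined by (A2) and (A3), with no exceptional set.

Section 2 turns the conditional moments into projections and states the uniqueness theorem. Section 3 identifies the frontier and shows that (A4) cannot be dropped. Section 4 treats estimation, Section 5 gives two examples, and Section 6 concludes. The proofs are in Appendix A.

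## 2 Conditional Moments as Projections

### 2.1 The standardized residual

Let $\mu=EU$. The average production function is $r_1(x)=E(Y|X=x)=m(x)-\mu\sigma(x)$. As in SVKZ, put $\varepsilon=Y-r_1(X)$ and $r_k(x)=E(\varepsilon^k|X=x)$ for $k\ge2$. By (A3) we have $|\rho|<1$, and we define

$$W_1=\mu-U,\qquad W_2=\frac{V+\rho W_1}{\sqrt{1-\rho^2}},\qquad A=\sigma-\rho\tau,\qquad B=\sqrt{1-\rho^2}\,\tau. \tag{2.1}$$

Then $\varepsilon=A(X)W_1+B(X)W_2$ and $r_2=A^2+B^2$.

Let $\mathcal W$ be the class of laws on $\mathbb R^2$ that have mean zero, identity covariance matrix and an exponential moment, and whose support has a closed convex hull of the form $\{w_1\le\mu\}$. The law of $W=(W_1,W_2)$ belongs to $\mathcal W$, and it determines $\mu=\operatorname{ess\,sup}W_1$.

Write $e(\theta)=(\cos\theta,\sin\theta)$, and define $\theta(x)\in(0,\pi)$ by $(A,B)=\sqrt{r_2}\,e(\theta)$. Then

$$\frac{\varepsilon}{\sqrt{r_2(X)}}=\langle W,e(\theta(X))\rangle,\qquad \cot\theta(x)=\frac{\lambda(x)-\rho}{\sqrt{1-\rho^2}}. \tag{2.2}$$

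So each value of $x$ reveals one projection of the same planar law, in an unknown direction. Assumption (A4) says that this direction moves.

Let $P_\theta$ be the law of $\langle W,e(\theta)\rangle$, and let $M_k(\theta)$ be its $k$th moment. The function $M_k$ is a real trigonometric polynomial of degree at most $k$, with $M_k(\theta+\pi)=(-1)^kM_k(\theta)$. By (2.2),

$$s_k(x):=r_k(x)/r_2(x)^{k/2}=M_k(\theta(x)). \tag{2.3}$$

Each $P_\theta$ is determined by its moments. The support condition gives

$$P_\theta\text{ is bounded above if and only if }\theta\in2\pi\mathbb Z. \tag{2.4}$$

The direction $\theta=0$, which corresponds to inefficiency without noise, is never observed.

### 2.2 Uniqueness with unknown directions

**Theorem 2.1.** *Let $W$ and $\tilde W$ have laws in $\mathcal W$. Let $\mathcal X$ be connected, and let $\theta,\tilde\theta:\mathcal X\to[0,\pi]$ be continuous, with $\theta$ not constant. If $P_{\theta(x)}=\tilde P_{\tilde\theta(x)}$ for all $x$, then $W$ and $\tilde W$ have the same law and $\theta=\tilde\theta$.*

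The range of $\theta$ may be arbitrarily short. The idea of the proof is that the standardized moments $(s_3(x),s_4(x),\dots)$ trace an arc of an algebraic curve, and an arc determines the curve. The difficulty is that $\theta\mapsto(M_3(\theta),M_4(\theta),\dots)$ may cover this curve several times, in which case the curve need not determine the angles. Lemma A.2 shows that, for laws in $\mathcal W$, the only possible multiple covering is the reflection $\theta\mapsto-\theta$. Property (2.4) then removes the remaining ambiguity.

## 3 Identification of Frontier and of Individual Inefficiency

Two structures are *observationally equivalent* if they give the same law of $(X,Y)$.

**Theorem 3.1.** *Let a structure satisfy (A1)–(A4). The observationally equivalent structures satisfying (A1)–(A3) are exactly those given by*

$$\tilde\tau=\frac{B}{\sqrt{1-\tilde\rho^2}},\qquad \tilde\sigma=A+\tilde\rho\,\tilde\tau,\qquad \tilde m=r_1+\mu\tilde\sigma, \tag{3.1}$$

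$$(\tilde U,\tilde V)\overset{d}{=}\Big(\mu-W_1,\ \sqrt{1-\tilde\rho^2}\,W_2-\tilde\rho W_1\Big), \tag{3.2}$$

*where $\tilde\rho$ ranges over the numbers in $(-1,1)$ for which $\tilde\sigma>0$ on $\mathcal X$. In this structure $\operatorname{Corr}(\tilde U,\tilde V)=\tilde\rho$.*

So even when nothing is known about the dependence, the law of $U$ is identified, $\tau$ is identified up to a constant factor, and $m$ is identified up to adding a multiple of $\tau$. One scalar restriction completes the identification.

**Corollary 3.2.** *Under (A1)–(A4), the functions $m,\sigma,\tau$ and the joint law of $(U,V)$ are identified if any one of the following restrictions is added to the model.*

*(a) The correlation $\rho$ is known, for example $\rho=0$.*

*(b) $m(x_0)=m(x_1)$ at two given points with $\tau(x_0)\ne\tau(x_1)$.*

*(c) $\sigma(x_0)=\sigma(x_1)$ at two given points with $\tau(x_0)\ne\tau(x_1)$.*

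Case (a) covers $E(V|U)=0$, and hence independence. Case (b) covers the separability condition of Simar and Wilson (2007), provided that a variable excluded from the frontier affects the scale of the noise. The condition on $\tau$ can be checked in the population, because $B$ is identified.

In each case, the conditional law of $\sigma(X)U$ given $(X,Y)$ is identified. So is the predictor of individual inefficiency of Jondrow et al. (1982), and so are the elasticities of mean inefficiency wherever they exist. Half-normality, symmetry and independence become properties that the law of the data decides.

The next result shows that the variation in $\lambda$ is the source of this information.

**Theorem 3.3.** *Let (A2) and (A3) hold, let $\sigma,\tau>0$, and let $(U,V)$ have a density that is positive and continuous on $(0,\infty)\times\mathbb R$. Suppose that $\lambda$ takes finitely many values. Then, for every $b>0$, there is an observationally equivalent structure satisfying (A2) and (A3), with the same $\sigma,\tau,\rho$ and with frontier $m+b\sigma$.*

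The components of this alternative structure are in general dependent. Hence, in the model (A1)–(A3) with $\rho=0$, a structure with a positive continuous density has an identified frontier *if and only if* $\sigma/\tau$ is not constant.

## 4 Estimation from Nonparametric Least Squares

### 4.1 The estimator

We now take $\rho=0$, so that $A=\sigma$, $B=\tau$ and $W=(\mu-U,V)$. We let $\mathcal X$ be compact and write $\|\cdot\|$ for the supremum norm on $\mathcal X$. The first step is that of SVKZ, continued beyond the third moment. We assume the following.

- **(B1)** There are estimators $\hat r_k$ and positive numbers $a_n\to0$ with $\|\hat r_k-r_k\|=o_p(a_n)$ for each fixed $k\ge1$.

Each $r_k$ is a polynomial in the regression functions $E(Y^j|X=x)$, $j\le k$, which can be fitted by local polynomial least squares. Under the usual design conditions and smoothness of order $s$, these fits have uniform error $O_p((\log n/n)^{s/(2s+d)})$; see Masry (1996). Any sequence tending to zero more slowly can then serve as $a_n$.

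- **(B2)** The function $\theta$ lies in a known compact set $\Theta_0$ of continuous functions $\mathcal X\to[0,\pi/2]$. The law of $W$ lies in a known weakly compact set $\mathcal W_0\subset\mathcal W$, on which $\mu$ is continuous and $Ee^{\delta|W|}$ is bounded for some $\delta>0$.

For $\Theta_0$ one may take a Lipschitz ball. For $\mathcal W_0$, fix $\delta$, $K$ and a number $b(H)>0$ for each closed half-plane $H$ that meets $(0,\infty)\times\mathbb R$. Then take the laws in $\mathcal W$ with

$$\mu\le K,\qquad Ee^{\delta|W|}\le K,\qquad P\{(\mu-W_1,W_2)\in H\}\ge b(H)\ \text{ for all such }H.$$

Any sequence in this set has a subsequence along which the laws and the values of $\mu$ converge. By the portmanteau theorem, the displayed inequalities and the bound $W_1\le\mu$ pass to the limit, and they force the limit to have the required convex hull. So the set satisfies (B2). Every law in $\mathcal W$ belongs to a set of this kind.

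Put $\hat s_k=\hat r_k/\hat r_2^{k/2}$, which is well defined with probability tending to one. Let $M_k^Q$ denote $M_k$ computed under the law $Q$. For any $J_n\to\infty$, let $(\hat Q,\hat\theta)$ minimize

$$C_n(Q,\vartheta)=\sum_{k=3}^{J_n}2^{-k}\min\big\{1,\ a_n^{-1}\|\hat s_k-M_k^Q\circ\vartheta\|\big\} \tag{4.1}$$

over $\mathcal W_0\times\Theta_0$. With $\hat\mu$ the value of $\mu$ under $\hat Q$, set

$$\hat\sigma=\sqrt{\hat r_2}\cos\hat\theta,\qquad \hat\tau=\sqrt{\hat r_2}\sin\hat\theta,\qquad \hat m=\hat r_1+\hat\mu\hat\sigma. \tag{4.2}$$

This is the modified OLS correction, with the error distribution estimated from the data.

### 4.2 Asymptotic properties

**Theorem 4.1.** *Assume (A1)–(A4), (B1) and (B2), with $\rho=0$ and $\mathcal X$ compact.*

*(i) In probability, $\hat Q$ converges weakly to the law of $W$, $\hat\mu\to\mu$, and $\|\hat m-m\|+\|\hat\sigma-\sigma\|+\|\hat\tau-\tau\|\to0$.*

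*(ii) There is $\gamma\in(0,1]$, depending on the true structure, such that*

$$\min_{\beta\in\mathbb R^2}\|m-\hat r_1-\beta_1\hat\sigma-\beta_2\hat\tau\|=O_p(a_n^\gamma). \tag{4.3}$$

*(iii) One can take $\gamma=1$ if the forms*

$$\Gamma_k(\xi)=E\big[(\xi_1W_1+\xi_2W_2)^{k-1}(\xi_1W_2-\xi_2W_1)\big],\qquad k\ge3,$$

*have no common zero in $\mathbb C^2\setminus\{0\}$.*

Boundary estimation under normal noise has logarithmic rates even when the noise law is known (Goldenshluger and Tsybakov, 2004). When $a_n$ decreases polynomially, part (ii) confines any such slow convergence to two constants, whatever the dimension of $X$. We do not obtain a rate for these constants.

The condition in (iii) holds when the resultant of $\Gamma_3$ and $\Gamma_4$ is nonzero, which is a generic condition on the third and fourth moments. It fails when $E(V|U)=0$, since then $\Gamma_k(1,0)=0$ for all $k$. In that case only (i) and (ii) apply.

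## 5 Two Examples

**Dependence and wrong skewness.** Let $U$ be standard exponential and $V|U\sim N(0,2e^{-U})$. Let $\sigma\equiv1$, and let $\tau$ be continuous and not constant. The noise is symmetric and uncorrelated with $U$, but efficient firms face more risk. Since $EW_1^3=-2$ and $E(W_1V^2)=1/2$,

$$r_3(x)=\tfrac32\tau^2(x)-2.$$

An analysis based on the third moment alone would find determinants of inefficiency, although mean inefficiency is constant. Wherever $\tau^2\ge4/3$, the half-normal correction would report no inefficiency, even with unlimited data. Corollary 3.2(a) identifies the true structure.

**The role of the support.** Let $V$ be standard normal and independent of $U$, and let $\lambda$ be bounded. Take a further independent standard normal $Z$ and a small $c>0$. Replace $U$ by $(U+cZ)/\sqrt{1+c^2}$, $\sigma$ by $\sigma\sqrt{1+c^2}$, and $\tau^2$ by $\tau^2-c^2\sigma^2$. The law of the data does not change. So without a support condition, uniqueness with unknown directions fails for the most common model in SFA. Assumption (A3) excludes this alternative, and Theorem 2.1 shows that it excludes every other one with uncorrelated components.

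## 6 Conclusions

In the scale model (1.1), under (A1)–(A4), the conditional moments used by SVKZ contain the whole structure except one correlation. With uncorrelated errors, the level of the frontier and the predictors of individual efficiency therefore need neither parametric distributions nor symmetric, independent noise. They need variation in the relative size of inefficiency and noise.

Three questions remain open: whether the exponential moment can be weakened, what the optimal rates are for the two constants in (4.3), and how the estimator performs in samples of realistic size.

## A Appendix: Technical Details

We regard trigonometric polynomials as Laurent polynomials in $z=e^{i\theta}$. For a family $N=(N_k)$ of them, $\mathbb K(N)$ is the subfield of $\mathbb C(z)$ that they generate over $\mathbb C$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^2$. We use three classical results.

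- *Lüroth's theorem.* Every field strictly containing $\mathbb C$ and contained in $\mathbb C(z)$ equals $\mathbb C(R)$ for some rational function $R$.
- *Landau's theorem* (Widder, 1941, Chapter II). If a moment generating function is finite near zero and its interval of convergence has a finite right endpoint, it has no holomorphic continuation across that endpoint.
- *Łojasiewicz's inequality* (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g=0$ wherever $f=0$, then $|g|\le C|f|^\gamma$ for some $C$ and some $\gamma\in(0,1]$.

### A.1 Fields of trigonometric polynomials

Part (a) of the next lemma is a known form of Lüroth's theorem; compare Giné, Grau and Llibre (2013). We include its short proof.

**Lemma A.1.** *Let $N=(N_k)$ be a finite or countable family of real trigonometric polynomials, not all constant.*

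*(a) We have $\mathbb K(N)=\mathbb C(R)$ and $N=F\circ R$, with $F=(F_k)$, where one of the following holds.*

- *Type I: $R=z^\ell$ with $\ell\ge1$, and the set of poles of the $F_k$ is $\{0,\infty\}$.*
- *Type II: $R$ is a real trigonometric polynomial and the $F_k$ are real polynomials.*

*(b) $F$ has finitely many double points, that is, pairs $r\ne s$ of non-poles with $F(r)=F(s)$.*

*(c) Let $\tilde N=\tilde F\circ\tilde R$ be a second such family, with the same index set. If $N(\mathbb R)\cap\tilde N(\mathbb R)$ is infinite, then the types agree and $F=\tilde F\circ\phi$. In Type I, $\phi(r)=cr^{\pm1}$ with $|c|=1$. In Type II, $\phi(r)=ar+b$ with $a,b$ real and $a\ne0$.*

*Proof.* (a) Take a Lüroth generator $R$, and let $\Pi$ be the set of poles of the $F_k$ on the Riemann sphere. A nonconstant real trigonometric polynomial has poles exactly at $0$ and $\infty$. Hence $R^{-1}(\Pi)=\{0,\infty\}$, and $\Pi$ has one or two points.

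If $\Pi$ has two points, compose $R$ with a Möbius map so that its only zero is $0$ and its only pole is $\infty$. After scaling, $R=z^\ell$.

If $\Pi$ has one point, move it to $\infty$. Then the $F_k$ are polynomials and $R$ is a Laurent polynomial that takes every finite value on $\mathbb C\setminus\{0\}$. Any Laurent polynomial in $\mathbb C(R)$ is therefore a polynomial in $R$. Since degrees of rational maps multiply under composition,

$$\text{a Laurent polynomial in }\mathbb C(R)\text{ with the same degree as the map }R\text{ is affine in }R. \tag{A.1}$$

The operation $f^*(z)=\overline{f(1/\bar z)}$ fixes each $N_k$, so it preserves $\mathbb K(N)$. By (A.1), $R^*$ is affine in $R$. So are the real trigonometric polynomials $(R+R^*)/2$ and $(R-R^*)/(2i)$. At least one of them is nonconstant, and we take it as the generator. The $F_k$ are then real on an interval, so they have real coefficients.

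(b) Since $R\in\mathbb K(N)$, there is a quotient $G=G_1/G_2$ of polynomials in finitely many coordinates with $G_2\circ F\not\equiv0$ and $G_1(F(r))=r\,G_2(F(r))$. Both members of a double point are zeros of $G_2\circ F$, and there are finitely many such zeros.

(c) There are infinitely many distinct $r_i$ and distinct $\tilde r_i$ with $F(r_i)=\tilde F(\tilde r_i)$, which are values of $R$ and $\tilde R$ at real angles. Take $G$ and $\tilde G$ as in (b). Then $\phi=\tilde G\circ F$ and $\tilde\phi=G\circ\tilde F$ are well-defined rational functions, with $\phi(r_i)=\tilde r_i$ and $\tilde\phi(\tilde r_i)=r_i$ for all but finitely many $i$. Hence $\tilde\phi\circ\phi$ is the identity and $F=\tilde F\circ\phi$.

So $\phi$ is a Möbius map that carries one pole set onto the other. This gives the equality of the types and the form of $\phi$. The conditions on its coefficients hold because $r_i$ and $\tilde r_i$ have modulus one in Type I and are real in Type II. ∎

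### A.2 The consequences of one-sided inefficiency

**Lemma A.2.** *Let the law of $W$ belong to $\mathcal W$, and let $M=(M_k)_{k\ge3}$. Then one of the following holds.*

*(I) $M$ is of Type I with $R=z$.*

*(II) $M$ is of Type II with $R=\cos\theta$. Moreover $F_k(-r)=(-1)^kF_k(r)$ for all $k$, and $\deg F_k>k/3$ for some $k$.*

*Proof.* By (2.4), $M$ is not constant. In Type I we have $P_{2\pi/\ell}=P_0$, so $\ell=1$ by (2.4).

Suppose that $M$ is of Type II. We also write $F_0=1$, $F_1=0$, $F_2=1$ for the constant moments. The law $P_\theta$ depends on $\theta$ only through $R(\theta)$. On the circle, $P_0$ is the only projection bounded above and $P_\pi$ is the only one bounded below. So $R$ takes each of the values $R(0)$ and $R(\pi)$ only once, and these must be its two extreme values. Normalize so that $R(0)=1$ and $R(\pi)=-1$.

The map $z\mapsto-z$ preserves $\mathbb K(M)$, so $R(\theta+\pi)$ is affine in $R(\theta)$ by (A.1). This affine map exchanges $1$ and $-1$. Hence

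$$R(\theta+\pi)=-R(\theta), \tag{A.2}$$

which gives the parity of the $F_k$.

It remains to prove that $\deg F_k>k/3$ for some $k$. Indeed, $M_k=F_k\circ R$ has trigonometric degree at most $k$, so $R$ then has trigonometric degree less than three. By (A.2) it has degree one, and since its maximum is $R(0)=1$, it equals $\cos\theta$.

*Step 1: $R''(0)<0$.* Let $L(\zeta)=Ee^{\langle\zeta,W\rangle}$, and let $D$ be the interior of the convex set of real $\zeta$ where $L$ is finite. That set contains a ball around $0$ and the ray $\{te(0):t\ge0\}$, so $D$ contains this ray. The function $L$ is holomorphic on $D+i\mathbb R^2$, where it satisfies the ridge inequality $|L(\zeta)|\le L(\operatorname{Re}\zeta)$.

Suppose that $1-R$ has a zero of order $p>2$ at $0$. Write $1-R=q^p$, with $q$ holomorphic near $0$, $q(0)=0$ and $q'(0)\neq0$. For small real $\theta$, put

$$\theta^\dagger=q^{-1}\big(e^{2\pi i/p}q(\theta)\big)=e^{2\pi i/p}\theta+O(\theta^2).$$

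Then $R(\theta^\dagger)=R(\theta)$. There are $\theta_0\in(0,\pi)$ and $\kappa<1$ such that $|\operatorname{Re}\theta^\dagger|\le\kappa|\theta|$ and $|\operatorname{Im}\theta^\dagger|\le2|\theta|$ for $|\theta|\le\theta_0$. Also

$$\operatorname{Re}e(\theta^\dagger)=\cosh(\operatorname{Im}\theta^\dagger)\,e(\operatorname{Re}\theta^\dagger).$$

We claim that, for $t>0$,

$$t\operatorname{Re}e(\theta^\dagger)\in D\quad\Longrightarrow\quad te(\theta)\in D\ \text{ and }\ L(te(\theta))\le L\big(t\operatorname{Re}e(\theta^\dagger)\big). \tag{A.3}$$

Under the premise, $s\mapsto L(se(\theta^\dagger))$ is holomorphic near $[0,t]$. Its Taylor coefficients at $0$ are $M_k(\theta^\dagger)/k!=M_k(\theta)/k!$, so it continues the moment generating function of $P_\theta$. By Landau's theorem, the latter is finite at some point beyond $t$. Thus $te(\theta)\in D$ and $L(te(\theta))=L(te(\theta^\dagger))$. The ridge inequality now gives (A.3).

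Define $\theta_{j+1}=\operatorname{Re}\theta_j^\dagger$, $c_0=1$ and $c_{j+1}=c_j\cosh(\operatorname{Im}\theta_j^\dagger)$. Then $\theta_j\to0$ geometrically and $c_j\uparrow c<\infty$. Fix $t>0$. For all large $j$ we have $tc_je(\theta_j)\in D$. Applying (A.3) backwards $j$ times and letting $j\to\infty$ gives

$$L(te(\theta_0))\le\lim_j L(tc_je(\theta_j))=L(tce(0))\le e^{c\mu t}.$$

Since $t$ is arbitrary, $P_{\theta_0}$ is bounded above by $c\mu$. This contradicts (2.4), so $R''(0)<0$.

From now on, suppose that $\deg F_k\le k/3$ for all $k$. We will rearrange the projections of $W$ into those of a distribution with threefold rotational symmetry, and show that it is supported in a triangle.

*Step 2: an analytic function with threefold symmetry.* Choose $\delta>0$ with $K=Ee^{\delta|W|}<\infty$. For $r\in[-1,1]$ and $|\operatorname{Im}t|<\delta$, define $\Phi(t,r)$ by

$$\Phi(t,R(\theta))=Ee^{it\langle W,e(\theta)\rangle}.$$

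This function is well defined, continuous and bounded by $K$. It is holomorphic in $t$, with Taylor coefficients $i^kF_k(r)/k!$ at $0$. By (A.2), $\Phi(-t,-r)=\Phi(t,r)$. We can therefore define $g$ on $\mathbb R^2$ by

$$g(te(\psi))=\Phi(t,\cos3\psi),\qquad t,\psi\in\mathbb R.$$

It satisfies $|g|\le1$, it is invariant under rotation by $2\pi/3$, and $g(s,0)=Ee^{isW_1}$.

We show that $g$ is real analytic. Let

$$g_j(t)=\frac1{2\pi}\int_0^{2\pi}\Phi(t,\cos\varphi)\,e^{-ij\varphi}\,d\varphi,\qquad j\in\mathbb Z.$$

Each $g_j$ is holomorphic and bounded by $K$ on the strip $|\operatorname{Im}t|<\delta$. By the degree assumption, it vanishes at $0$ to order at least $3|j|$. The map $t\mapsto\tanh(\pi t/4\delta)$ sends the strip conformally onto the unit disc, so Schwarz's lemma gives

$$|g_j(t)|\le K\,|\tanh(\pi t/4\delta)|^{3|j|}.$$

Hence the series $g(te(\psi))=\sum_jg_j(t)e^{3ij\psi}$ converges uniformly on a complex neighborhood of each real $(t,\psi)$. So $g$ is analytic away from the origin.

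For the origin, note that $g_j(-t)=(-1)^jg_j(t)$. Thus $g_j(t)=t^{3|j|}b_j(t^2)$, where $b_j$ is holomorphic and bounded by $K\delta^{-3|j|}$ on the disc of radius $\delta^2$. The series

$$g(\xi)=\sum_jb_j(\xi_1^2+\xi_2^2)\,\big(\xi_1+i\operatorname{sgn}(j)\,\xi_2\big)^{3|j|}$$

converges uniformly near $0\in\mathbb C^2$, which proves analyticity there.

*Step 3: uniform analyticity along the first axis.* By Step 1, both $1-R(\theta)$ and $1-\cos3\psi$ are, near $0$, squares of real analytic functions with a simple zero. So there is a real analytic $h$ near $0$ with $h(0)=0$ and $R(h(\psi))=\cos3\psi$. Put

$$\Lambda(y)=\sqrt{1+y^2}\;e\big(h(\arctan y)\big)-e(0).$$

This function is holomorphic on a disc $|y|<y_0$, is real for real $y$, and satisfies $\Lambda(0)=0$ and $|\Lambda'|\le C$. For real $s,\eta$ with $|\eta|<y_0|s|$,

$$g(s,\eta)=E\exp\big\{isW_1+i\langle W,s\Lambda(\eta/s)\rangle\big\}. \tag{A.4}$$

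For complex $\eta$ in the same disc, $|\operatorname{Im}\,s\Lambda(\eta/s)|\le C|\operatorname{Im}\eta|$. So the right side of (A.4) is holomorphic in $\eta$ and bounded by $K$ as long as $C|\operatorname{Im}\eta|<\delta$.

It follows that every compact real interval has a complex neighborhood to which all the functions $g(s,\cdot)$, $s\in\mathbb R$, extend holomorphically with a common bound. For large $|s|$ this comes from (A.4). For bounded $s$ it comes from Step 2 and compactness.

*Step 4: the support.* Let $\chi$ be smooth with compact support in $(\mu,\infty)$, and write $\chi(w)=\int e^{isw}\check\chi(s)\,ds$. By Step 3,

$$I(\eta)=\int g(s,\eta)\,\check\chi(s)\,ds$$

is real analytic on $\mathbb R$ and may be differentiated under the integral sign. Each $\partial_\eta^kg(s,0)$ is bounded in $s$.

Fix $k\ge0$. By (A.4), $s^k\partial_\eta^kg(s,0)=E[e^{isW_1}p_k(s,W)]$ for $s\ne0$, where $p_k$ is a polynomial. Let

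$$\Psi(b)=\int\partial_\eta^kg(s,0)\,\check\chi(s)\,e^{-isb}\,ds.$$

By Fubini's theorem,

$$\Psi^{(k)}(b)=(-i)^kE\int p_k(s,W)\,e^{is(W_1-b)}\,\check\chi(s)\,ds.$$

The inner integral is a linear combination of derivatives of $\chi$ at $W_1-b$. For $b\ge0$ it vanishes, because $W_1-b\le\mu$. So $\Psi$ is a polynomial on $[0,\infty)$. It tends to zero at infinity by the Riemann–Lebesgue lemma, and therefore $I^{(k)}(0)=\Psi(0)=0$. This holds for all $k$, so $I\equiv0$.

Let $T$ be the tempered distribution whose Fourier transform, in the convention of characteristic functions, is $g$. Since $I\equiv0$ for every $\chi$, the distribution $T$ annihilates all test functions $\chi(w_1)\omega(w_2)$. Their span is dense among the test functions on $\{w_1>\mu\}$, so $T$ is supported in $\{w_1\le\mu\}$.

But $T$ is invariant under rotation by $2\pi/3$, so it is supported in a triangle. Its projection on the first axis then has compact support and Fourier transform $g(s,0)=Ee^{isW_1}$. So $W_1$ is bounded, which contradicts (2.4) at $\theta=\pi$. ∎

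### A.3 Proof of Theorem 2.1

The function $\theta$ takes infinitely many values, and $M$ is finite-to-one on the circle. So Lemma A.1(c) applies to $M$ and $\tilde M$, with the generators given by Lemma A.2.

In Type I, there are a real $\alpha$ and a fixed sign such that $M(\psi)=\tilde M(\alpha\pm\psi)$ for all $\psi$. At $\psi=0$, property (2.4) gives $\alpha\in2\pi\mathbb Z$. With the minus sign we would have $\tilde M(\tilde\theta(x))=\tilde M(-\theta(x))$ for all $x$. Since $e^{i\tilde\theta(x)}\ne e^{-i\theta(x)}$ whenever $0<\theta(x)<\pi$, this would give infinitely many double points. Hence $M=\tilde M$.

In Type II, $F(r)=\tilde F(ar+b)$. The parity relations give $\tilde F(ar+b)=\tilde F(ar-b)$. Some $\tilde F_k$ is a nonconstant polynomial, so $b=0$. Exchanging the two laws in the relation $F(r)=\tilde F(ar)$ if necessary, assume $|a|\le1$, and write $a=\cos\psi$. Then $F(1)=\tilde F(a)$ means that $P_0=\tilde P_\psi$. By (2.4), $a=1$, and again $M=\tilde M$.

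So all projections of $W$ and $\tilde W$ have the same law. By the Cramér–Wold theorem, $W$ and $\tilde W$ have the same law.

Finally, both $e^{i\psi}$ and $\cos\psi$ are injective on $[0,\pi]$. By Lemma A.1(b), the set $\mathcal E$ of pairs $\psi\ne\tilde\psi$ in $[0,\pi]$ with $M(\psi)=M(\tilde\psi)$ is finite. The set $\{x:\theta(x)\ne\tilde\theta(x)\}$ is open. It is also closed, being the preimage of $\mathcal E$ under $(\theta,\tilde\theta)$. It is not all of $\mathcal X$, since $\theta$ takes infinitely many values. By connectedness it is empty. ∎

### A.4 Proofs of the results of Section 3

*Proof of Theorem 3.1.* Take an observationally equivalent structure satisfying (A1)–(A3). The two conditional laws of $Y$ are weakly continuous in $x$ and agree almost surely, so they agree on all of $\mathcal X$. Thus the two structures share $r_1$ and $r_2$, and $P_{\theta(x)}=\tilde P_{\tilde\theta(x)}$ for all $x$.

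By (A4) and (2.2), $\theta$ is not constant. Theorem 2.1 shows that the two structures share the law of $W$ and the function $\theta$, and hence also $\mu$, $A$ and $B$. Solving (2.1) gives (3.1) and (3.2).

Conversely, (3.1) and (3.2) define a structure that satisfies (A1)–(A3) and has correlation $\tilde\rho$. Its output has the conditional law of $r_1+AW_1+BW_2$. ∎

*Proof of Corollary 3.2.* Case (a) is immediate. Put $c=\rho/\sqrt{1-\rho^2}$ and define $\tilde c$ in the same way. By (3.1),

$$\tilde\sigma-\sigma=(\tilde c-c)B,\qquad \tilde m-m=\mu(\tilde c-c)B.$$

We have $\mu>0$, and $B(x_0)\ne B(x_1)$ in cases (b) and (c). Either restriction therefore forces $\tilde c=c$, and so $\tilde\rho=\rho$. ∎

*Proof of Theorem 3.3.* We use the classical construction of a function with finitely many vanishing projections, placed so that only one positive piece crosses the boundary.

Let $\theta_1,\dots,\theta_p\in(0,\pi)$, with $p\ge3$, include all values of $\theta(x)$. Let $S_j$ be translation by $v_j=-2b(1,-\cot\theta_j)$, a vector orthogonal to $e(\theta_j)$. Choose a smooth $\omega\ge0$ whose support is a disc in $\{w_1>\mu\}$ with largest first coordinate $\mu+b$. Put

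$$\Omega=\prod_{j=1}^p(1-S_j)\,\omega.$$

Then $\Omega-\omega$ has compact support in $\{w_1\le\mu-b\}$, where the density $f$ of $W$ is positive and continuous. So $\tilde f=f+c\,\Omega$ is nonnegative for small $c>0$, and it is positive on $\{w_1<\mu\}$.

The Fourier transform of $\Omega$ contains the factor $\prod_j(1-e^{i\langle\xi,v_j\rangle})$. It vanishes on each line $\mathbb Re(\theta_j)$, and to order at least three at the origin. So $\tilde f$ is a density with the same mean, the same covariance and the same observed projections as $f$. It has an exponential moment, and the closed convex hull of its support is $\{w_1\le\mu+b\}$. Now apply (3.1) and (3.2) to this law, with $\tilde\rho=\rho$ and with $\mu+b$ in place of $\mu$. ∎

### A.5 Proof of Theorem 4.1

*(i)* The function $r_2$ is bounded away from zero, so $\|\hat s_k-s_k\|=o_p(a_n)$ for each $k$. The weights in (4.1) are summable, so $C_n=o_p(1)$ at the true parameter, and hence also at the minimizer. Therefore

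$$\|M_k^{\hat Q}\circ\hat\theta-M_k\circ\theta\|=o_p(a_n)\quad\text{for each }k. \tag{A.5}$$

Consider the function

$$(Q,\vartheta)\mapsto\sum_{k\ge3}2^{-k}\min\{1,\|M_k^Q\circ\vartheta-M_k\circ\theta\|\}.$$

By uniform integrability it is continuous on the compact set $\mathcal W_0\times\Theta_0$. By Theorem 2.1 it vanishes only at the true parameter. By (A.5) it is $o_p(1)$ at $(\hat Q,\hat\theta)$. So $(\hat Q,\hat\theta)$ is consistent, and the other assertions follow from (4.2) and the continuity of $\mu$.

*(ii)* Choose $J$ such that $M_3,\dots,M_J$ generate $\mathbb K(M)$ and, in Type II, $\deg F_k>k/3$ for some $k\le J$. From now on, $M$ and $F$ denote these finite families.

Let $\mathcal N$ be the finite-dimensional space of families $(N_3,\dots,N_J)$, where $N_k$ is a real form of degree $k$ in $(\cos\psi,\sin\psi)$. Give it the $L^2$ norm on the circle, written $|\cdot|_2$. The range $\mathcal I=\theta(\mathcal X)$ is a compact interval of positive length. The function

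$$f(N)=\max_{\varphi\in\mathcal I}\ \min_\psi|N(\psi)-M(\varphi)|$$

is continuous and semialgebraic on $\mathcal N$.

Put $\hat N=(M_k^{\hat Q})_{3\le k\le J}$. Then $\hat N\to M$ in probability by (i), and $f(\hat N)=o_p(a_n)$ by (A.5). Apply Łojasiewicz's inequality, on a closed ball around $M$, to $f$ and the distance to its zero set. This gives $\gamma_1\in(0,1]$ and a random $N^0$ with

$$f(N^0)=0,\qquad |\hat N-N^0|_2=O_p(a_n^{\gamma_1}).$$

By Lemma A.1(c), $N^0=F\circ R^0$, where $R^0$ is as follows.

- In Type I, $R^0(\psi)=e^{i(\ell\psi+\alpha)}$ with an integer $\ell$, $0<|\ell|\le J$.
- In Type II, $R^0$ is a nonconstant real trigonometric polynomial, of degree less than three by the choice of $J$. Parity gives $F(R^0(\psi+\pi))=F(-R^0(\psi))$. By Lemma A.1(b), $R^0(\psi+\pi)=-R^0(\psi)$. So $R^0$ is a linear combination of $\cos\psi$ and $\sin\psi$.

Along any sequence with $N^0\to M$, the functions $R^0$ remain in a bounded subset of a finite-dimensional space. Any limit point $R^\infty$ satisfies $F\circ R^\infty=F\circ R$, so it equals $R$ by Lemma A.1(b). Hence $R^0\to R$ uniformly, in probability. In Type I this means that $\ell=1$ with probability tending to one. We now have

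$$\|R^0\circ\hat\theta-R\circ\theta\|=o_p(1),\qquad \|F\circ R^0\circ\hat\theta-F\circ R\circ\theta\|=O_p(a_n^{\gamma_1}).$$

Consider the pairs $(r,s)$ with $|r-s|\le c$, both in the unit circle in Type I and both in $[-2,2]$ in Type II. For small $c>0$, this compact semialgebraic set contains no double point of $F$. Łojasiewicz's inequality gives $|r-s|\le C|F(r)-F(s)|^{\gamma_2}$ on it. Hence $\|R^0\circ\hat\theta-R\circ\theta\|=O_p(a_n^\gamma)$ with $\gamma=\gamma_1\gamma_2$. Taking real parts,

$$\|\cos\theta-b_1\cos\hat\theta-b_2\sin\hat\theta\|=O_p(a_n^\gamma) \tag{A.6}$$

for some $b_1,b_2=O_p(1)$. Since $m=r_1+\mu\sqrt{r_2}\cos\theta$, (B1) and (A.6) give (4.3).

*(iii)* Enlarge $J$ so that $\Gamma_3,\dots,\Gamma_J$ have no common zero outside the origin. We have $M_k'(\psi)=k\Gamma_k(e(\psi))$, so the vector $M'(\psi)$ never vanishes. Consider the seminorm

$$\nu(\Delta)=\max_{\varphi\in\mathcal I}\operatorname{dist}\big(\Delta(\varphi),\,\mathbb RM'(\varphi)\big),\qquad\Delta\in\mathcal N.$$

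If $\nu(\Delta)=0$, then $\Delta_kM_l'=\Delta_lM_k'$ on $\mathcal I$, and hence identically as binary forms. The ratios $\Delta_k/M_k'$ with $M_k'\not\equiv0$ then define a single rational function on the complex projective line. It has no pole, by the condition in (iii), so it is constant and $\Delta$ is a multiple of $M'$. Thus $\nu$ is a norm on the orthogonal complement of $M'$ in $\mathcal N$.

Let $\hat\alpha\in[-\pi,\pi]$ minimize $|\hat N-M(\cdot-\alpha)|_2$ over the circle. By Lemma A.2 and the choice of $J$, the least period of $M$ is $2\pi$, so $\hat\alpha=o_p(1)$. Put

$$\Delta=\hat N(\cdot+\hat\alpha)-M,\qquad v=\hat\theta-\hat\alpha-\theta.$$

Both $|\Delta|_2$ and $\|v\|$ are $o_p(1)$, and the first-order condition for $\hat\alpha$ says that $\Delta$ is orthogonal to $M'$. By (A.5), $\|(M+\Delta)(\theta+v)-M(\theta)\|=o_p(a_n)$. A Taylor expansion gives

$$\|\Delta(\theta)+vM'(\theta)\|=o_p(1)\,\big(a_n+|\Delta|_2+\|v\|\big).$$

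The left side is at least $\nu(\Delta)$, so it bounds $|\Delta|_2$ up to a constant. Since $|M'|$ is bounded away from zero, it then bounds $\|v\|$ up to a constant as well. Hence $|\Delta|_2+\|v\|=o_p(a_n)$. So $\|\cos\theta-\cos(\hat\theta-\hat\alpha)\|=o_p(a_n)$, which gives (A.6) with $\gamma=1$. ∎
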